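\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[1]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dk}{d_{\mathrm K}}
\newcommand{\w}{\mathrm w}
\newcommand{\ii}{\mathrm i}
\newcommand{\bj}{\mathbf j}
\newcommand{\bY}{\mathbf Y}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{A\hspace{-3pt}}

\title{The Inference Complexity of Stochastic Gradient Methods\\ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many observations are needed to estimate a linear
contrast of the minimizer of a strongly convex stochastic objective on
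$\R^d$ so that the normalized error is within $\varepsilon$ of the
efficient Gaussian law in Kolmogorov distance. If the gradient has
H\"older smoothness $\beta>2$, the answer is
\[
 \varepsilon^{-2}+d/\varepsilon+(d^\beta/\varepsilon^2)^{1/(\beta-1)},
\]
up to constants that depend on neither $d$ nor $\varepsilon$. The lower
bound holds for every estimator, even one that knows the loss and sees
the raw data. The upper bound is attained by a stochastic gradient
method with $O(d)$ working memory and a bounded number of gradient
evaluations per observation. Its variance estimate and the coverage of
its confidence intervals have the same accuracy. In particular,
efficient Gaussian inference is possible exactly when
$d=o(n^{1-1/\beta})$, whereas the Polyak--Ruppert average with step-size
exponent $\gamma<1$ can fail once $d\gg n^{\gamma-1/2}$. The whole
feasible range of dimensions is also reached in one pass, by a linear
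combination of $\lceil\beta\rceil-1$ Polyak--Ruppert averages with
different batch sizes.
\end{abstract}

\section{Introduction}
Let $f:\R^d\to\R$ be strongly convex, with minimizer $\theta^\star$. The
objective is accessible through independent observations
$Z_1,\dots,Z_n$ with a common law and a map $F$ such that
$\E F(x,Z)=\nabla f(x)$. Our target is the contrast
$\tau=a^\top\theta^\star$ for a given unit vector $a$. The standard
estimator is obtained by averaging stochastic gradient descent (SGD):
\begin{equation}\label{eq:sgd}
 \theta_k=\theta_{k-1}-\alpha_kF(\theta_{k-1},Z_k),
 \qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k .
\end{equation}
For fixed $d$ and suitable step sizes, the theorem of \citet{ruppert}
and \citet{pj} gives
\begin{equation}\label{eq:clt}
 \frac{\sqrt n(a^\top\bar\theta_n-\tau)}{\sigma}
 \xrightarrow{\mathrm d}N(0,1),
 \qquad \sigma^2=a^\top G^{-1}VG^{-1}a,
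\end{equation}
with $G=\nabla^2f(\theta^\star)$ and
$V=\operatorname{Cov}F(\theta^\star,Z)$. The variance $\sigma^2$ is
asymptotically optimal \citep{duchi}.

\citet{bns} measure the cost of inference by the number of iterations
after which the Kolmogorov distance in \eqref{eq:clt} stays below
$\varepsilon$. For steps of order $k^{-\gamma}$, $1/2<\gamma<1$, they
give a scalar example in which this distance has order
$n^{1/2-\gamma}+n^{\gamma-1}$. The first term is a bias created by the
nonlinearity of $\nabla f$. The cost is therefore at least of order
$\varepsilon^{-4}$, and at least of order $\varepsilon^{-6}$ if
$\sigma^2$ must also be estimated to accuracy $\varepsilon$ from the
trajectory.

Those bounds describe one algorithm in one dimension. We ask for the
complexity of the inference problem itself. The question matters most
when $d$ is large, because the nonlinear bias can be proportional to
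$d$. The average then needs more than $d^2$ observations before
\eqref{eq:clt} applies, although order $d$ observations already locate
$\theta^\star$ to constant accuracy. We show that this quadratic cost
can be avoided. If $\nabla f$ has H\"older smoothness $\beta\ge2$, the
relevant rate is
\begin{equation}\label{eq:rho}
 \rho_{n,d}=\frac1{\sqrt n}+\frac dn+\sqrt n\Bigl(\frac dn\Bigr)^{\beta/2}.
\end{equation}

The paper makes three contributions.
\begin{enumerate}
\item We construct a stochastic gradient estimator whose Gaussian
approximation error, variance-estimation error and coverage error are
all $O(\rho_{n,d})$ (Theorem~\ref{thm:upper}). It uses $O(n)$ gradient
evaluations and $O(d)$ working memory, and forms no matrices.

\item We prove that, for $\beta>2$, every estimator has worst-case
Gaussian approximation error at least $c\min\{1,\rho_{n,d}\}$
(Theorem~\ref{thm:lower}). This determines the inference complexity
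jointly in $d$ and $\varepsilon$, with no logarithmic gap
(Theorem~\ref{thm:complexity}). For $\beta=2$ our bounds match when
$d\ge C\log n$, and otherwise differ by at most a factor $\log n$.

\item We show that a linear combination of $\lceil\beta\rceil-1$
ordinary Polyak--Ruppert averages satisfies \eqref{eq:clt} throughout
the feasible range $d=o(n^{1-1/\beta})$ (Theorem~\ref{thm:onepass}).
This estimator sees only the iterates and uses each observation at most
once. For sufficiently smooth problems it allows $d=n^{\kappa}$ with any
$\kappa<1$. The uncorrected average can fail when
$d\gg n^{\gamma-1/2}$ (Proposition~\ref{prop:pr}).
\end{enumerate}

Two facts drive the upper bounds. Expand an SGD iterate in powers of the
gradient noise. First, for a fixed step-size schedule, the mean of each
term is exactly a polynomial in the reciprocal of the batch size. A few
runs with different batch sizes therefore cancel these means. Second,
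the bound on the fluctuation of each term in a fixed direction is smaller
than the bound on its norm by a factor $\sqrt d$. Once the means are
removed, what remains is negligible for a contrast.

\subsection{Related work}
\paragraph{Gaussian approximation for stochastic approximation.}
Berry--Esseen bounds for averaged SGD are due to \citet{shaozhang} and
\citet{sheshukova}, and their sharpness is studied by \citet{bns}.
For linear recursions in fixed dimension, \citet{butyrin} reach the rate
$n^{-1/2}$. \citet{cai} work in the stronger convex distance, and their
bound for nonlinear recursions allows $d$ up to about $n^{1/5}$.
\citet{agrawalla} treat contrasts of least-squares SGD in growing
dimension, where the gradient is linear.

\paragraph{M-estimation in growing dimension.}
For general losses, asymptotic normality of a contrast of the empirical
risk minimizer is classical when $d^2\ll n$, up to logarithms
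\citep{portnoy,heshao}. \citet{lin} show that this restriction is real,
and that the jackknife relaxes it to roughly $d^{3/2}\ll n$. Their
result is the closest to ours, and it gives the widest range that we
know of for general smooth losses, with or without computational
constraints. Our range is wider when $\beta>3$. Results with $d$
proportional to $n$, such as those of \citet{sur}, use a specific model
and design.

\paragraph{Estimation of smooth functionals.}
The threshold $d=n^{1-1/\beta}$ is known for estimating a given
$\beta$-smooth function of a $d$-dimensional parameter
\citep{nemirovski,kz,koltchinskii}. Here the data have no such
parametrization. Treating the field $\nabla f$ as the parameter would
call for operator-norm bounds of order $\sqrt{d/n}$ on the errors of its
empirical derivatives, which our assumptions do not provide. Our lower
bound for the last term of \eqref{eq:rho} adapts the bump construction
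of that literature. For the other two terms we use the Neyman--Pearson
approach of \citet{pfanzagl} and a hypercube mixture \citep{ingster}.

\paragraph{Bias reduction.}
Extrapolation in a reciprocal sample size goes back to
\citet{quenouille}; see \citet{jiao} for higher orders. For SGD in fixed
dimension, \citet{dieuleveut} extrapolate in a constant step size. Our
expansion continues those of \citet{durmus} and \citet{bns} to every
order. We also use the cross-fitted one-step correction
\citep{schick,dml}, and we approximate $G^{-1}a$ by gradient
differences, as in \citet{fone}.

\paragraph{Notation.}
The Euclidean norm is $|\cdot|$. For a multilinear map $\Lambda$, the
norm $\|\Lambda\|$ is the supremum of $|\Lambda[u_1,\dots,u_q]|$ over
unit vectors. For a random vector $X$, put
\[
 \|X\|_p=(\E|X|^p)^{1/p},\qquad
 \|X\|_\w=\sup_{|u|=1}\|u^\top X\|_2 ,
\]
and write $X=O_\w(s)$ if $\|X\|_\w\le Cs$. The standard normal
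distribution function and density are $\Phi$ and $\varphi$, and
$\dk(X)=\sup_z|\PP(X\le z)-\Phi(z)|$. Unless stated otherwise, the
positive constants $c,C,n_0$ depend only on the parameters
$\beta,\mu,L,(K_p)$ below and, in an $L^p$ bound, on $p$. They never
depend on $n$, $d$ or the batch size.

\section{Main results}
Fix $\beta\ge2$, $0<\mu\le1/2$, $L\ge2$ and numbers $K_p\ge p$ for
$p\ge2$. Put $\ell=\lceil\beta\rceil-1$. The first assumption concerns
the objective.

\begin{assumption}\label{A1}
The gradient $h=\nabla f$ is $\ell$ times continuously differentiable,
$|\theta^\star|\le L$, and, for all $x,y$ and $1\le j\le\ell$,
\[
 \nabla^2f(x)\succeq\mu I,\qquad \|\nabla^jh(x)\|\le L,\qquad
 \|\nabla^\ell h(x)-\nabla^\ell h(y)\|\le L|x-y|^{\beta-\ell}.
\]
\end{assumption}

The noise is controlled only along fixed directions, so its Euclidean
norm may be of order $\sqrt d$.

\begin{assumption}\label{A2}
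The field $\xi(x,z)=F(x,z)-h(x)$ is $\ell$ times continuously
differentiable in $x$, and $\E\xi(x,Z)=0$. Write
$\eta(z)=\xi(\theta^\star,z)$. For all $x$, $p\ge2$, $1\le j\le\ell$ and
unit vectors $u_0,\dots,u_j$,
\[
 \|u_0^\top\eta(Z)\|_p\le K_p,\qquad
 \|u_0^\top\nabla^j\xi(x,Z)[u_1,\dots,u_j]\|_p\le K_p .
\]
The variance in \eqref{eq:clt} satisfies $\sigma^2\ge\mu$.
\end{assumption}

A model consists of $F$ and the law of $Z$. Let $\mathcal M_d$ be the
class of models on $\R^d$ satisfying A\ref{A1} and A\ref{A2}. The
nonlinear example of \citet{bns} belongs to $\mathcal M_1$ for every
$\beta$. Ridge-penalized logistic regression with uniformly sub-Gaussian
covariates also satisfies the assumptions for every $\beta$, with
constants independent of $d$, provided $\sigma$ is bounded below. The
logistic model need not be correctly specified.

Our step sizes start at order $1/d$ and decrease slowly. The small
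constant $c_\star\in(0,1)$ below depends only on $\beta,\mu,L,(K_p)$ and
is fixed in Appendix~\ref{app:tech}.

\begin{assumption}\label{A3}
$\alpha_0=c_\star/d$, and
$0\le\alpha_k^{-1}-\alpha_{k-1}^{-1}\le c_\star$ for $k\ge1$.
\end{assumption}

\subsection{The estimator}\label{sec:estimator}
SGD with batch size $m$ uses $m$ new observations at each step:
\begin{equation}\label{eq:batch}
 \theta^{(m)}_k=\theta^{(m)}_{k-1}
 -\frac{\alpha_k}m\sum_{i=1}^mF(\theta^{(m)}_{k-1},Z_{k,i}),
 \qquad\theta_0^{(m)}=0 .
\end{equation}
For an integer $A\ge\ell$, let $\mathcal B_A=\{1,\dots,\ell-1\}\cup\{A\}$
and
\[
 w_m=\prod_{m'\in\mathcal B_A\setminus\{m\}}\frac m{m-m'},
 \qquad m\in\mathcal B_A .
\]
These are the Lagrange weights at zero for the nodes $1/m$, and each
factor has modulus at most $\ell$. Hence
\begin{equation}\label{eq:weights}
 \sum_mw_m=1,\qquad \sum_mw_mm^{-j}=0\quad(1\le j<\ell),\qquad
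 \sum_m|w_m|\le C .
\end{equation}

For our first estimator take $A=\ell$,
$T=\lfloor n/(3\ell^2+3)\rfloor$ and
$\alpha_k=(c_\star k+d/c_\star)^{-1}$. A \emph{pilot} consists of
$\ell+1$ runs of $T$ steps on disjoint sets of observations. The first
$\ell$ are the runs \eqref{eq:batch} with $m=1,\dots,\ell$. The last
starts from $\vartheta_0=v_0=0$ and estimates $G^{-1}a$:
\begin{equation}\label{eq:v}
\begin{aligned}
 \vartheta_k&=\vartheta_{k-1}-\alpha_kF(\vartheta_{k-1},Z_k),\\
 v_k&=v_{k-1}-\alpha_k\Bigl(\sqrt n\bigl\{
 F(\vartheta_{k-1}+v_{k-1}/\sqrt n,Z_k)-F(\vartheta_{k-1},Z_k)\bigr\}
 -a\Bigr).
\end{aligned}
\end{equation}
A pilot uses at most $\lfloor n/3\rfloor$ observations and defines the
score
\begin{equation}\label{eq:score}
 S(z)=\sum_{m=1}^\ell w_m
 \bigl\{a^\top\theta_T^{(m)}-v_T^\top F(\theta_T^{(m)},z)\bigr\}.
\end{equation}
Split $\{1,\dots,n\}$ into three sets $I_0,I_1,I_2$ whose sizes differ
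by at most one. Compute a score $S_1$ from $I_1$ and a score $S_2$ from
$I_2$, and set
\begin{equation}\label{eq:estimator}
 \hat\tau_n=\frac1n\Bigl\{\sum_{i\in I_0\cup I_2}S_1(Z_i)
 +\sum_{i\in I_1}S_2(Z_i)\Bigr\}.
\end{equation}
Let $\hat\sigma_n^2$ be the larger of $\mu$ and the sample variance of
$(S_1(Z_i))_{i\in I_2}$. The method needs at most $(\ell+2)n$ gradient
evaluations and stores $O(\ell)$ vectors. Only the observations in $I_1$
are read twice.

\subsection{Gaussian approximation and coverage}
The next theorem bounds the calibration error with known variance, the
calibration error with estimated variance, and the error of the variance
estimate.

\begin{theorem}\label{thm:upper}
If $n\ge n_0$ and $\rho_{n,d}\le1$, then every model in $\mathcal M_d$
satisfies
\[
 \dk\Bigl(\frac{\sqrt n(\hat\tau_n-\tau)}\sigma\Bigr)
 +\dk\Bigl(\frac{\sqrt n(\hat\tau_n-\tau)}{\hat\sigma_n}\Bigr)
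 +\Bigl\|\frac{\hat\sigma_n^2}{\sigma^2}-1\Bigr\|_2
 \le C\rho_{n,d}.
\]
\end{theorem}

Thus one-sided and two-sided Wald intervals based on
$(\hat\tau_n,\hat\sigma_n)$ have coverage error $O(\rho_{n,d})$,
uniformly in the nominal level. The method evaluates $F(\cdot,Z_i)$ at
several points, so the single-trajectory lower bound of \citet{bns} does
not apply to it.

\begin{proof}
Write $\rho=\rho_{n,d}$ and $\psi(z)=-a^\top G^{-1}\eta(z)$, so that
$\E\psi(Z)^2=\sigma^2$. Let $\E_Z$ denote integration over a new
observation $Z$, with the pilots held fixed. For $j=1,2$, define $B_j$
and $\chi_j$ by
\begin{equation}\label{eq:decomp}
 S_j(z)=\tau+\psi(z)+B_j+\chi_j(z),\qquad \E_Z\chi_j(Z)=0,
\end{equation}
and put $W=n^{-1/2}\sum_{i\in I_1\cup I_2}\psi(Z_i)$.
Lemma~\ref{lem:score} shows that, for every $t\in\R$ and every
deterministic complex function $\phi$,
\begin{align}
 \sqrt n\|B_j\|_2+\|\chi_j(Z)\|_4&\le C\sqrt\rho,\label{eq:s1}\\
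 \bigl\|\E_Z[\chi_j(Z)\phi(Z)]\bigr\|_2&\le C\rho\|\phi(Z)\|_2,
 \label{eq:s2}\\
 \sqrt n\,\bigl|\E[B_je^{\ii tW}]\bigr|&\le C(1+t^2)\rho.\label{eq:s3}
\end{align}

We begin with the variance. Let $s^2=\E_Z(\psi+\chi_1)(Z)^2$. Expanding
the square and using \eqref{eq:s1} and \eqref{eq:s2} with $\phi=\psi$
gives $\|s^2-\sigma^2\|_2\le C\rho$. Given the first pilot, the values
$S_1(Z_i)$, $i\in I_2$, are independent with variance $s^2$. Since
$\|(\psi+\chi_1)(Z)\|_4\le C$, their sample variance is within
$Cn^{-1/2}$ of $s^2$ in $L^2$. Truncation at $\mu\le\sigma^2$ cannot
increase the distance to $\sigma^2$. Therefore
\begin{equation}\label{eq:var}
 \|\hat\sigma_n^2-\sigma^2\|_2\le C\rho .
\end{equation}

Next, $\sqrt n(\hat\tau_n-\tau)=X_0+W+R$, where
$X_0=n^{-1/2}\sum_{i\in I_0}(\psi+\chi_1)(Z_i)$ and
\[
 \sqrt n\,R=(|I_0|+|I_2|)B_1+|I_1|B_2
 +\sum_{i\in I_2}\chi_1(Z_i)+\sum_{i\in I_1}\chi_2(Z_i).
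\]
Within each of the last two sums the terms are orthogonal, so
\eqref{eq:s1} gives $\E R^2\le C\rho$. For $i\in I_2$, integrate first
over $Z_i$ and apply \eqref{eq:s2}:
\[
 \bigl|\E[\chi_1(Z_i)e^{\ii tW}]\bigr|
 \le\E\bigl|\E_Z[\chi_1(Z)(e^{\ii t\psi(Z)/\sqrt n}-1)]\bigr|
 \le C\rho|t|/\sqrt n .
\]
The terms with $\chi_2$ obey the same bound. With \eqref{eq:s3}, we
obtain
\begin{equation}\label{eq:R}
 \E R^2\le C\rho,\qquad |\E[Re^{\ii tW}]|\le C(1+t^2)\rho .
\end{equation}

The observations in $I_0$ enter no pilot, and we use them for smoothing.
Let $\mathcal G$ be generated by $(Z_i)_{i\in I_1\cup I_2}$, and let
$\Psi$ be the distribution function of $N(0,\sigma^2|I_0|/n)$. Then
\[
 \sup_y|\PP(X_0\le y\mid\mathcal G)-\Psi(y)|
 \le Cn^{-1/2}\E_Z|(\psi+\chi_1)(Z)|^3+C|s^2-\sigma^2| .
\]
If $s^2\ge\sigma^2/2$, this follows from the Berry--Esseen theorem and a
comparison of two centered normal laws. Otherwise it holds because
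$|s^2-\sigma^2|\ge\mu/2$. The variables $W$, $R$ and $\hat\sigma_n$ are
$\mathcal G$-measurable. Hence, uniformly in $z$,
\begin{equation}\label{eq:smooth}
 \PP\bigl(\sqrt n(\hat\tau_n-\tau)\le z\varsigma\bigr)
 =\E\Psi(z\varsigma-W-R)+O(\rho),
 \qquad\varsigma\in\{\sigma,\hat\sigma_n\}.
\end{equation}
By Taylor's formula,
\[
 \E\Psi(z\sigma-W-R)
 =\E\Psi(z\sigma-W)-\E[R\Psi'(z\sigma-W)]+O(\E R^2).
\]
The first term equals $\Phi(z)+O(n^{-1/2})$, by the Berry--Esseen
theorem for $W$. Fourier inversion of $\Psi'$ bounds the modulus of the
second by $\int e^{-ct^2}|\E[Re^{\ii tW}]|\,dt$. Now \eqref{eq:R} proves
the claim for $\varsigma=\sigma$.

Finally, $|z|\Psi'(z\varsigma-y)\le C(1+|y|)$ for all $z,y$ and
$\varsigma\ge\sqrt\mu$. Replacing $\sigma$ by $\hat\sigma_n$ therefore
changes the expectation in \eqref{eq:smooth} by at most
$C\E[(1+|W+R|)|\hat\sigma_n^2-\sigma^2|]$. This is $O(\rho)$ by the
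Cauchy--Schwarz inequality and \eqref{eq:var}.
\end{proof}

\subsection{Extrapolated Polyak--Ruppert averaging}
If only convergence to the efficient Gaussian law is required, the
iterates themselves suffice. Given $A\ge\ell$, put
\[
 T=\lfloor n/(A+\ell^2)\rfloor,\qquad T_0=\lfloor T/A^2\rfloor,\qquad
 \alpha_k=(c_\star\min\{k,T_0\}+d/c_\star)^{-1}.
\]
Run \eqref{eq:batch} for each $m\in\mathcal B_A$ on disjoint
observations, and define
\[
 \tilde\theta_n=\sum_{m\in\mathcal B_A}\frac{w_m}{T-T_0}
 \sum_{k=T_0}^{T-1}\theta_k^{(m)} .
\]
This vector does not depend on $a$, and it costs at most $n$ gradient
evaluations.

\begin{theorem}\label{thm:onepass}
Let $d=o(n^{1-1/\beta})$, and let $A=A_n\to\infty$ so slowly that
$A^{3\beta}\sqrt n(d/n)^{\beta/2}\to0$. Then, uniformly in $a$,
\[
 \sup_{\mathcal M_d}\dk\bigl(\sqrt n(a^\top\tilde\theta_n-\tau)/\sigma\bigr)
 \longrightarrow0 .
\]
\end{theorem}

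\begin{proof}
Put $\delta=\sqrt{d/n}$. The condition on $A$ implies $A^3\delta\to0$.
Thus $T_0\asymp n/A^3\gg d$, and the constant step
$\alpha=\alpha_{T_0}$ has order $A^3/n$. Let $U_k^{(m)}$ be the
linearized iterate in \eqref{eq:U}, and let $\bar U^{(m)}$ be its
average over $T_0\le k<T$. Lemma~\ref{lem:extra} gives
\[
 \sqrt n\Bigl\|\tilde\theta_n-\theta^\star-\sum_mw_m\bar U^{(m)}\Bigr\|_\w
 \le C(A^3\delta+A^{3\beta/2}\sqrt n\,\delta^\beta)\longrightarrow0 .
\]
Let $\bar\eta^{(m)}$ be the mean of $\eta(Z_{k,i})$ over the $m(T-T_0)$
observations used after step $T_0$. Summing \eqref{eq:U} and using
$\|U_k^{(m)}\|_\w\le C\sqrt\alpha$ for $k\ge T_0$, we get
\[
 \bar U^{(m)}+G^{-1}\bar\eta^{(m)}
 =\frac{G^{-1}(U^{(m)}_{T_0}-U^{(m)}_T)}{\alpha(T-T_0)}
 =O_\w\bigl((An)^{-1/2}\bigr).
\]
For $m<\ell$ we have $w_m=O(1/A)$, so
$w_m\bar\eta^{(m)}=O_\w((An)^{-1/2})$. For the largest batch,
$w_A=1+O(1/A)$ and $A(T-T_0)/n\to1$. The Berry--Esseen theorem for
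$a^\top G^{-1}\bar\eta^{(A)}$ completes the proof.
\end{proof}

To obtain intervals from the iterates alone, split the data into a fixed
number $J\ge2$ of equal parts and compute $\tilde\theta$ on each, as
\citet{zhu} do for the ordinary average. By Theorem~\ref{thm:onepass},
Student's interval based on the $J$ contrasts has asymptotically exact
coverage whenever $d=o(n^{1-1/\beta})$.

\section{Lower bounds on inference complexity}
Define the minimax calibration error
\begin{equation}\label{eq:risk}
 \mathfrak R_n(d)=\inf_{\hat\tau}\sup_{\mathcal M_d}
 \dk\bigl(\sqrt n(\hat\tau-\tau)/\sigma\bigr).
\end{equation}
The infimum ranges over all possibly randomized functions of
$Z_1,\dots,Z_n$. They may depend on $F$ in any way, and their
computational cost is unrestricted.

\subsection{The examples and a testing inequality}
After a rotation we may take $a=e_1$, and we write $x=(x_1,x')$. All our
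examples have the form
\begin{equation}\label{eq:model}
 F(x,z)=x-\nabla g(x)-z,\qquad Z\sim N(\nu,I_d),
\end{equation}
with $g$ known and $\nu$ unknown. The minimizer is the solution of
$\theta-\nabla g(\theta)=\nu$. The model belongs to $\mathcal M_d$ if
$|\theta^\star|\le2$ and
\begin{equation}\label{eq:small}
 \|\nabla^{j+1}g\|\le\tfrac14\quad(1\le j\le\ell),\qquad
 \|\nabla^{\ell+1}g(x)-\nabla^{\ell+1}g(y)\|\le|x-y|^{\beta-\ell}.
\end{equation}
Let $\omega(x)$ be a fixed smooth function of $|x|^2$ that equals one
for $|x|\le1$ and zero for $|x|\ge2$. The norms of its derivatives are
bounded independently of $d$. For a sufficiently small constant
$\kappa\in(0,1/4]$, both
\[
 g_1(x)=\tfrac13\kappa x_1^3\omega(x)\qquad\text{and}\qquad
 g_2(x)=\kappa x_1|x'|^2\omega(x)
\]
therefore satisfy \eqref{eq:small}. With either choice, $\nu=0$ gives
$\tau=0$ and $\sigma=1$.

An estimator that is too well calibrated would yield a test more
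powerful than the likelihood ratio test. The next lemma quantifies this.

\begin{lemma}\label{lem:test}
Let $g\in\{g_1,g_2\}$ and $0\le u\le1$. Let $\Pi$ be a prior on $\nu$,
supported on models in $\mathcal M_d$ with $\sqrt n\,\nu_1=1$ and
$\sqrt n\,\tau=1+u$. Let $\mathcal D$ be the chi-square divergence of
the mixture $\int N(\sqrt n\,\nu',I_{d-1})\,\Pi(d\nu)$ from
$N(0,I_{d-1})$. Then $\mathfrak R_n(d)\ge cu-\mathcal D$.
\end{lemma}

\begin{proof}
Take an estimator with worst-case error $\Delta$, and let
$\mathcal A=\{\sqrt n\hat\tau>1+u\}$. Write $\PP_\Pi$ for the mixture
and $\PP_0$ for the law at $\nu=0$. Then
\[
 \PP_\Pi(\mathcal A)\ge\tfrac12-\Delta,\qquad
 \PP_0(\mathcal A)\le\Phi(-1-u)+\Delta .
\]
The likelihood ratio is $e^{X-1/2}\Lambda$. Under $\PP_0$, the variables
$X\sim N(0,1)$ and $\Lambda$ are independent, and $\Lambda$ has mean one
and variance $\mathcal D$. Consequently
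$\PP_\Pi(\mathcal A)-e^{1/2}\PP_0(\mathcal A)\le\E_0Q(\Lambda)$, where
\[
 Q(y)=\E_0(ye^{X-1/2}-e^{1/2})_+=y\Phi(\log y)-e^{1/2}\Phi(\log y-1).
\]
Since $Q''(y)=\varphi(\log y)/y\le1$, we have
$\E_0Q(\Lambda)\le\frac12-e^{1/2}\Phi(-1)+\mathcal D/2$. It follows that
\[
 (1+e^{1/2})\Delta\ge e^{1/2}\{\Phi(-1)-\Phi(-1-u)\}-\mathcal D/2
 \ge e^{1/2}\varphi(2)u-\mathcal D/2 .\qedhere
\]
\end{proof}

\subsection{A lower bound for every estimator}
Each term of \eqref{eq:rho} comes from its own family of examples.

\begin{theorem}\label{thm:lower}
Let $n\ge n_0$ and $1\le d\le n$. If $\beta>2$, or if $\beta=2$ and
$d\ge200\log n$, then
\[
 \mathfrak R_n(d)\ge c\min\{1,\rho_{n,d}\}.
\]
Moreover, if $C\le d\le n$, every interval for $\tau$ with coverage at
least $0.9$ throughout $\mathcal M_d$ has, under some model, length at
least $c(d/n)^{\beta/2}$ with probability at least $1/2$.
\end{theorem}

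\begin{proof}
\emph{The term $n^{-1/2}$.} Take $g=g_1$ and $\nu=n^{-1/2}e_1$. The
minimizer is $se_1$, where $s\in[n^{-1/2},2n^{-1/2}]$ solves
$s-\kappa s^2=n^{-1/2}$. Lemma~\ref{lem:test} applies with
$\mathcal D=0$ and $u=\kappa\sqrt ns^2\ge\kappa n^{-1/2}$. Thus
\begin{equation}\label{eq:low1}
 \mathfrak R_n(d)\ge cn^{-1/2}.
\end{equation}
This settles $d=1$. From now on let $D=d-1\ge1$.

\emph{The term $d/n$.} Take $g=g_2$ and $u=c_1D/n$, with
$c_1\le\kappa^2$. Define $b$ by $\kappa Db^2=u/\sqrt n$. Let
$\theta_1=(1+u)/\sqrt n$, and let $\theta'$ be uniform on $\{-b,b\}^D$.
For $n\ge n_0$ we have $|\theta|<1$, and $\theta$ is the minimizer for
\[
 \nu=\theta-\nabla g_2(\theta)
 =\bigl(n^{-1/2},(1-2\kappa\theta_1)\theta'\bigr).
\]
If $\tilde\nu$ is an independent copy of $\nu$, then
\[
 1+\mathcal D=\E e^{n\langle\nu',\tilde\nu'\rangle}
 \le\cosh(nb^2)^D\le e^{Dn^2b^4/2}=e^{c_1u/(2\kappa^2)} .
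\]
Hence $\mathcal D\le c_1u/\kappa^2$. For small $c_1$,
Lemma~\ref{lem:test} gives $\mathfrak R_n(d)\ge cd/n$.

\emph{The term $\sqrt n(d/n)^{\beta/2}$.} Suppose that $D\ge32$, and put
$J=\lfloor e^{D/32}\rfloor$ and $\lambda=\sqrt{D/n}/40$. Draw
$\nu^1,\dots,\nu^{2J}$ independently and uniformly from
$\{0\}\times\{\pm1/(8\sqrt n)\}^D$. By Hoeffding's inequality and a
union bound, with probability at least $1-2e^{-D/16}>1/2$ every two of
these points differ in at least $D/4$ coordinates. They are then at
least $5\lambda$ apart.

Let $\Lambda_j$ be the likelihood ratio of the sample at $\nu^j$ with
respect to $\PP_0$, so that $\E_0\Lambda_j^2=e^{D/64}$. As functions of
the random points, the differences $\Lambda_j-\Lambda_{J+j}$ are
independent and centered. The mean of
$\E_0\{J^{-1}\sum_{j\le J}(\Lambda_j-\Lambda_{J+j})\}^2$ is therefore at
most $2e^{D/64}/J\le4e^{-D/64}$. By Markov's inequality, we can fix
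$5\lambda$-separated points such that the uniform mixtures $\PP'$ over
$j\le J$ and $\PP''$ over $j>J$ satisfy
\begin{equation}\label{eq:tv}
 \operatorname{TV}(\PP',\PP'')\le2e^{-D/128}.
\end{equation}
Now take
\[
 g(x)=\kappa\lambda^\beta x_1\sum_{j\le J}\omega\bigl((x-\nu^j)/\lambda\bigr).
\]
The summands have disjoint supports, on which $|x_1|\le2\lambda$. Hence
$\|\nabla^{j+1}g\|\le C\kappa\lambda^{\beta-j}$ for $j\le\ell+1$. The
bounds for $j=\ell$ and $j=\ell+1$ give the H\"older condition, so
\eqref{eq:small} holds for small $\kappa$. The minimizer is
$\nu^j+\kappa\lambda^\beta e_1$ for $j\le J$ and $\nu^j$ for $j>J$, and
$\sigma=1$ in both cases. Thus $\tau=\kappa\lambda^\beta$ under $\PP'$
and $\tau=0$ under $\PP''$.

Put $u=\kappa\sqrt n\lambda^\beta$. For an estimator with worst-case
error $\Delta$, the event $\{\sqrt n\hat\tau>u\}$ has probability at
least $1/2-\Delta$ under $\PP'$ and at most $\Phi(-u)+\Delta$ under
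$\PP''$. By \eqref{eq:tv},
\[
 2\mathfrak R_n(d)\ge c\min\{1,\sqrt n(d/n)^{\beta/2}\}-2e^{-D/128}.
\]
If $d\ge200\log n$, the last term is $O(n^{-1/2})$ and is absorbed using
\eqref{eq:low1}. If $d<200\log n$ and $\beta>2$, then
$\sqrt n(d/n)^{\beta/2}\le Cn^{-1/2}$, and \eqref{eq:low1} already
covers this term. This proves the first assertion.

Under $\PP''$, an interval with coverage $0.9$ contains both $0$ and
$\kappa\lambda^\beta$ with probability at least $0.8-2e^{-D/128}$. This
proves the second assertion.
\end{proof}

\subsection{Necessary and sufficient sample size}
Following \citet{bns}, define the inference complexity by
\[
 \mathfrak N(\varepsilon,d)=\inf\Bigl\{N\in\mathbb N:
 \sup_{n\ge N}\mathfrak R_n(d)\le\varepsilon\Bigr\}.
\]
The upper and lower bounds determine its order.

\begin{theorem}\label{thm:complexity}
Let $\beta>2$. Uniformly over $d\ge1$ and $0<\varepsilon\le c$,
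\begin{equation}\label{eq:complexity}
 \mathfrak N(\varepsilon,d)\asymp\frac1{\varepsilon^2}+\frac d\varepsilon
 +\Bigl(\frac{d^\beta}{\varepsilon^2}\Bigr)^{1/(\beta-1)} .
\end{equation}
The order is unchanged if one also requires a variance estimate with
$\E|\hat\sigma^2/\sigma^2-1|\le\varepsilon$ and
$\dk(\sqrt n(\hat\tau-\tau)/\hat\sigma)\le\varepsilon$.
\end{theorem}

\begin{proof}
Let $N_\star$ be the largest of the three terms in
\eqref{eq:complexity}. These terms are the values of $n$ at which the
three terms of $\rho_{n,d}$ equal $\varepsilon$, and each term of
$\rho_{n,d}$ decreases at least as fast as $n^{-1/2}$. Let $K\ge1$. For
$n\ge KN_\star$ we have $\rho_{n,d}\le3\varepsilon/\sqrt K$, so for
large $K$ Theorem~\ref{thm:upper} gives all three requirements. For
$n=\lfloor N_\star/K\rfloor$ we have $\rho_{n,d}\ge\sqrt K\varepsilon$,
and $n\ge\max\{d,n_0\}$ if $\varepsilon$ is small. For large $K$ and
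small $\varepsilon$, Theorem~\ref{thm:lower} then gives
$\mathfrak R_n(d)>\varepsilon$.
\end{proof}

When $\beta>4$, each term of \eqref{eq:complexity} dominates in some
range of $(d,\varepsilon)$. For every $\beta\ge2$ and every sequence
$d\le n$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that
$\mathfrak R_n(d)\to0$ if and only if $d=o(n^{1-1/\beta})$. The
criterion \eqref{eq:risk} concerns calibration by the efficient Gaussian
law, so it does not bound the coverage error of an arbitrary interval.
The second assertion of Theorem~\ref{thm:lower} does apply to arbitrary
intervals. It excludes length $O(n^{-1/2})$ when $d\gg n^{1-1/\beta}$.

\subsection{Comparison with the uncorrected average}
The nonlinear bias identified by \citet{bns} stops the ordinary average
well below the critical dimension, however smooth the objective is.

\begin{proposition}\label{prop:pr}
Let $\beta>2$, and consider \eqref{eq:model} with $g=g_2$ and $\nu=0$.
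Fix $c_0>0$ and $\gamma\in(1/2,1)$. Run \eqref{eq:sgd} from zero with
$\alpha_k=c_0(k+k_0)^{-\gamma}$, where $k_0$ is determined by
$\alpha_0=c_\star/d$. If $d/n^{\gamma-1/2}\to\infty$ and
$d/n^\gamma\to0$, then $\dk(\sqrt n\,e_1^\top\bar\theta_n)\to1$.
\end{proposition}

\begin{proof}
Constants may depend on $c_0$ and $\gamma$ here. For large $n$,
A\ref{A3} holds and $k_0=o(n)$. Put $b_n=dn^{1/2-\gamma}$ and
$P_{i,k}=\prod_{j=i+1}^k(1-\alpha_j)$. We use the decomposition
$\theta_k=U_k+Y_k^2+R_k^2$ of Appendix~\ref{app:exp}, with
$\delta_k=\sqrt{d\alpha_k}$. In this example
\[
 e_1^\top Y_k^2=\kappa\sum_{i=1}^k\alpha_iP_{i,k}|U_{i-1}'|^2\ge0 .
\]
Each coordinate of $U_k$ has variance
$\sum_{i=1}^k\alpha_i^2P_{i,k}^2\ge\alpha_k(1-P_{0,k}^2)/2$, which is at
least $cn^{-\gamma}$ for $n/4\le k\le n$. Since
$\sum_{i=j+1}^k\alpha_iP_{i,k}=1-P_{j,k}$, we get
$\E e_1^\top Y_k^2\ge cdn^{-\gamma}$ for $n/2\le k\le n$. Thus
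$n^{-1/2}\sum_{k<n}e_1^\top Y_k^2$ has mean at least $cb_n$. By
Lemma~\ref{lem:forms}, its standard deviation is $O(b_n/\sqrt d)$.

For any fixed $t\in(0,1)$, splitting the sum at $tn$ and applying
Lemma~\ref{lem:remainder} gives
\[
 n^{-1/2}\sum_{k<n}\|R_k^2\|_2\le
 Cb_n\bigl(t^{1-\gamma}+\delta_{\lceil tn\rceil}^{\min\{\beta,3\}-2}\bigr).
\]
As $d/n^\gamma\to0$ and $t$ is arbitrary, this sum is $o(b_n)$.
Finally, \eqref{eq:slow} yields
$\alpha_iP_{i,k}\le\alpha_k\prod_{j=i+1}^k(1-\mu\alpha_j/4)$, so
$\alpha_i\sum_{k\ge i}P_{i,k}\le C$. Hence
$n^{-1/2}\sum_{k<n}e_1^\top U_k$ is centered with bounded variance.
Because $b_n\to\infty$, we conclude that
$\sqrt n\,e_1^\top\bar\theta_n\to+\infty$ in probability.
\end{proof}

\appendix
\section{Expansion}\label{app:exp}
In both appendices we assume A\ref{A1}--A\ref{A3} and move the origin to
$\theta^\star$. Thus $\tau=0$, and the initial point has norm at most
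$L$. Put $r(x)=h(x)-Gx$ and $\delta_k=\sqrt{d\alpha_k}\le1$. For a run
with batch size $m$, let $\xi_k(x)=m^{-1}\sum_i\xi(x,Z_{k,i})$, and let
$\mathcal F_k$ be generated by the first $k$ batches. The field $\xi_k$
and its derivatives are centered, independent of $\mathcal F_{k-1}$, and
satisfy the moment bounds of A\ref{A2}. Summing over coordinates turns
each directional bound $K_p$ into the bound $\sqrt d\,K_p$ for the
Euclidean norm. We omit the superscript $(m)$ when it is not needed.
The estimates of Appendix~\ref{app:tech}, used below, do not depend on
the lemmas of this appendix.

\subsection{Expansion in powers of the noise}
Let $H_q=\nabla^qh(0)/q!$ for $2\le q\le\ell$, and
$\Xi_{k,q}=\nabla^q\xi_k(0)/q!$ for $0\le q<\ell$. If $\beta=2$, set
$H_2=0$. For a possibly empty tuple $\bj=(j_1,\dots,j_q)$ of positive
integers, call $|\bj|=j_1+\dots+j_q$ its degree and $q$ its length, and
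write $\bY_k^{\bj}=(Y_k^{j_1},\dots,Y_k^{j_q})$. For $1\le j\le\ell$,
define $Y_0^j=0$ and
\begin{equation}\label{eq:Y}
\begin{gathered}
 Y_k^j=(I-\alpha_kG)Y_{k-1}^j-\alpha_kb_{k-1}^j-\alpha_k\zeta_k^j,\\
 b_k^j=\sum_{|\bj|=j,\ q\ge2}H_q[\bY_k^{\bj}],\qquad
 \zeta_k^j=\sum_{|\bj|=j-1}\Xi_{k,q}[\bY_{k-1}^{\bj}].
\end{gathered}
\end{equation}
The forcing terms involve only $Y^1,\dots,Y^{j-1}$. The first term
$U_k=Y_k^1$ is the linearized iterate:
\begin{equation}\label{eq:U}
 U_k=(I-\alpha_kG)U_{k-1}-\alpha_k\xi_k(0).
\end{equation}
Lemma~\ref{lem:kernel}, H\"older's inequality and induction on $j$ give,
for every $p\ge2$,
\begin{equation}\label{eq:Ybound}
 \|Y_k^j\|_p+\|b_k^j\|_p+\sqrt{\alpha_k}\|\zeta_k^j\|_p\le C\delta_k^j,
 \qquad \|U_k\|_\w\le C\sqrt{\alpha_k}.
\end{equation}

We first bound the error made by truncating the expansion.

\begin{lemma}\label{lem:remainder}
Let $R_k^s=\theta_k-\sum_{j\le s}Y_k^j$. For $1\le s\le\ell$,
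\[
 \|R_k^s\|_2+\Bigl\|r(\theta_k)-\sum_{j\le s}b_k^j\Bigr\|_2
 \le C\delta_k^{\min\{s+1,\beta\}} .
\]
\end{lemma}

\begin{proof}
We prove the bound in $L^{p_s}$, where $p_s=8(\ell+1)!/(s+1)!$, by
induction on $s$. At step $s$ we may use
$\|R_k^{s-1}\|_{p_{s-1}}\le C\delta_k^s$; for $s=1$ this is
Lemma~\ref{lem:moments}. By A\ref{A1},
\[
 r(\theta_k)=\sum_{q=2}^sH_q[\theta_k,\dots,\theta_k]
 +O(|\theta_k|^{\min\{s+1,\beta\}}).
\]
Substitute $\theta_k=\sum_{j<s}Y_k^j+R_k^{s-1}$ into the polynomial,
and give $R_k^{s-1}$ degree $s$. Since $q\ge2$, the terms of degree at
most $s$ do not contain $R_k^{s-1}$, and they add up to
$\sum_{j\le s}b_k^j$. Each other term is $O(\delta_k^{s+1})$ in
$L^{p_s}$, by H\"older's inequality and $(s+1)p_s=p_{s-1}$. This proves
the bound for $r(\theta_k)$.

Similarly, for fixed $x$, A\ref{A2} and Taylor's formula give
$\|\xi_k(x)-\sum_{q<s}\Xi_{k,q}[x,\dots,x]\|_p\le C\sqrt d\,|x|^s$.
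Condition on $\mathcal F_{k-1}$ and make the same substitution. The
terms of degree at most $s-1$ add up to $\sum_{j\le s}\zeta_k^j$, so
\[
 \sqrt{\alpha_k}\Bigl\|\xi_k(\theta_{k-1})-\sum_{j\le s}\zeta_k^j\Bigr\|_{p_s}
 \le C\delta_k^{s+1}.
\]
Subtracting \eqref{eq:Y} from the SGD recursion gives
\[
 R_k^s=(I-\alpha_kG)R_{k-1}^s
 -\alpha_k\Bigl\{r(\theta_{k-1})-\sum_{j\le s}b_{k-1}^j\Bigr\}
 -\alpha_k\Bigl\{\xi_k(\theta_{k-1})-\sum_{j\le s}\zeta_k^j\Bigr\}.
\]
The last term is a martingale difference. Also
$|R_0^s|\le L\le C\delta_0^\beta$, since $\delta_0^2=c_\star$.
Lemma~\ref{lem:kernel} completes the induction.
\end{proof}

\subsection{Means and fluctuations of the terms}
The next lemma contains the two facts described in the introduction.

\begin{lemma}\label{lem:forms}
Let $\bj$ have length $q$ and degree $j$, with $1\le j\le\ell$, and let
$\Lambda$ be a deterministic real $q$-linear form.
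\begin{enumerate}
\item[(a)] As a function of the batch size $m$, the mean
$\E\Lambda[\bY_k^{\bj}]$ is a polynomial in $1/m$ of degree less than
$j$, with zero constant term.
\item[(b)] $\operatorname{Var}\Lambda[\bY_k^{\bj}]\le
C\|\Lambda\|^2\alpha_k\delta_k^{2j-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:Y}, $\Lambda[\bY_k^{\bj}]$ is a homogeneous polynomial
of degree $j$ in the entries of the tensors $\Xi_{i,q'}$, $i\le k$. Its
coefficients do not depend on $m$. The mean of a monomial factorizes
over the batches. For a single batch, the mean of a product of $s\ge1$
centered batch averages is
\[
 m^{-s}\sum_\pi c_\pi\,m(m-1)\cdots(m-|\pi|+1).
\]
Here $\pi$ ranges over the partitions of $\{1,\dots,s\}$ without
singletons, and $c_\pi$ does not depend on $m$. Since
$1\le|\pi|\le s/2$, only powers $m^{-i}$ with $s/2\le i\le s-1$ occur.
Multiplying over the batches proves (a).

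(b) Let $V_k$ be the supremum of the variance over $\|\Lambda\|\le1$. We
use induction on $j$ and, for fixed $j$, downward induction on $q\le j$.
Insert \eqref{eq:Y} into every argument of $\Lambda$ and expand. This
produces a bounded number of terms. Classify them by the number $s$ of
arguments in which a term $\zeta$ was chosen.

If $s=0$, the term is $\mathcal F_{k-1}$-measurable. When no term $b$
was chosen, it is a form of norm at most $1-\mu\alpha_k$ evaluated at
$\bY_{k-1}^{\bj}$. Otherwise it is a sum of forms of norm
$O(\alpha_k)$, evaluated at tuples of degree $j$ and length greater than
$q$. Such terms are absent when $q=j$, because $b^1=0$. By induction,
their standard deviation is $O(\alpha_k^{3/2}\delta_k^{j-1})$.

If $s=1$, the term equals $\alpha_ku^\top\zeta_k^{j_i}$ for some $i$,
where $u$ is $\mathcal F_{k-1}$-measurable and
$\|u\|_4\le C\delta_k^{j-j_i}$. Its conditional mean is zero. The
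directional bounds in A\ref{A2}, applied given $\mathcal F_{k-1}$, show
that its $L^2$ norm is $O(\alpha_k\delta_k^{j-1})$, with no factor
$\sqrt d$.

If $s\ge2$, we use the Euclidean bounds and the inequality
$\alpha_k^sd^{s/2}\le\alpha_k\delta_k^s$. The $L^2$ norm of the term is
$O(\alpha_k\delta_k^j)$. Its conditional mean is obtained by integrating
out the tensors $\Xi_{k,q'}$. It is therefore a sum of deterministic
forms evaluated at tuples of degree $j-s$. Testing these forms on fixed
unit vectors and applying H\"older's inequality shows that their norms
are $O(\alpha_k\delta_k^s)$. The conditional mean is constant if $s=j$.
Otherwise, by induction, its standard deviation is
$O(\alpha_k^{3/2}\delta_k^{j-1})$.

The law of total variance and the convexity of the square now give
\begin{align*}
 V_k&\le\bigl\{(1-\mu\alpha_k)V_{k-1}^{1/2}
 +C\alpha_k^{3/2}\delta_k^{j-1}\bigr\}^2+C\alpha_k^2\delta_k^{2j-2}\\
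 &\le(1-\mu\alpha_k)V_{k-1}+C\alpha_k^2\delta_k^{2j-2}.
\end{align*}
Since $V_0=0$, Lemma~\ref{lem:kernel} proves (b).
\end{proof}

Combining runs with the weights \eqref{eq:weights} removes all these
means at once.

\begin{lemma}\label{lem:extra}
Consider runs with batch sizes $m\in\mathcal B_A$ and a common schedule.
Let $q_k^{(m)}=H_2[U_k^{(m)},U_k^{(m)}]-\E H_2[U_k^{(m)},U_k^{(m)}]$.
Then $q_k^{(m)}=O_\w(\sqrt{\alpha_k}\,\delta_k)$, and
\begin{align*}
 \sum_mw_m\theta_k^{(m)}
 &=\sum_mw_mU_k^{(m)}+O_\w(\sqrt{\alpha_k}\,\delta_k+\delta_k^\beta),\\
 \sum_mw_mr(\theta_k^{(m)})
 &=\sum_mw_mq_k^{(m)}+O_\w(\sqrt{\alpha_k}\,\delta_k^2+\delta_k^\beta).
\end{align*}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:remainder} with $s=\ell$. For a unit vector $u$,
both $u^\top Y_k^j$ and $u^\top b_k^j$ are sums of boundedly many forms
of bounded norm, evaluated at tuples of degree $j$. By
Lemma~\ref{lem:forms}(a) and \eqref{eq:weights}, their means cancel in
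the weighted sum over $m$. We may thus center every term. By
Lemma~\ref{lem:forms}(b), a centered term of degree $j$ is
$O_\w(\sqrt{\alpha_k}\,\delta_k^{j-1})$. Keep the term $j=1$ in the
first expansion and the term $j=2$ in the second.
\end{proof}

\subsection{Bounds for the score}
We now use the schedule of Section~\ref{sec:estimator}, with
$\rho=\rho_{n,d}\le1$ and $\delta=\sqrt{d/n}$. Then
$\alpha_T\asymp1/n$ and $\delta_T\asymp\delta$. Put $v_\star=G^{-1}a$.
The error of $v_T$ is small in norm and smaller still in each fixed
direction.

\begin{lemma}\label{lem:v}
$\|v_T-v_\star\|_4\le C\delta$ and $\|v_T-v_\star\|_\w\le C\rho$.
\end{lemma}

\begin{proof}
Put $y_k=v_k-v_\star$, and write $\vartheta,v,y$ for the values at time
$k-1$. By \eqref{eq:v},
$y_k=(I-\alpha_kG)y-\alpha_k(b_k+\zeta_k)$, where
\[
 b_k=\sqrt n\{r(\vartheta+v/\sqrt n)-r(\vartheta)\},\qquad
 \zeta_k=\sqrt n\{\xi_k(\vartheta+v/\sqrt n)-\xi_k(\vartheta)\}.
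\]
By A\ref{A2} and Lemma~\ref{lem:moments}, the martingale differences
$\zeta_k$ satisfy $\|\zeta_k\|_4\le C\sqrt d$ and $\|\zeta_k\|_\w\le C$.
The map $\nabla r$ is Lipschitz and vanishes at zero, so
$b_k=\nabla r(\vartheta)v+O(|v|^2/\sqrt n)$. Since
$n^{-1/2}\le C\sqrt{\alpha_k}$ for $k\le T$, we get
$\|b_k\|_4\le C\delta_k$. As $|y_0|\le1/\mu\le C\delta_0^2$,
Lemma~\ref{lem:kernel} gives $\|y_k\|_4\le C\delta_k$ for $k\le T$.

Let $\lambda=\min\{\beta-1,2\}$. By A\ref{A1},
\[
 b_k=2H_2[\vartheta,v_\star]
 +O\bigl(|\vartheta|^\lambda+|\vartheta||y|+|v|^2/\sqrt n\bigr).
\]
Lemma~\ref{lem:remainder} with $s=1$ and \eqref{eq:Ybound} give
$\|\vartheta\|_\w\le C(\sqrt{\alpha_k}+\delta_k^2)$. Hence
$\|b_k\|_\w\le C(\sqrt{\alpha_k}+\delta_k^\lambda)$, and
Lemma~\ref{lem:kernel} yields
$\|y_T\|_\w\le C(n^{-1/2}+\delta^\lambda)$. Finally,
$\delta^\lambda\le\rho$ because $\sqrt n\,\delta\ge1$.
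\end{proof}

It remains to prove the three estimates used for
Theorem~\ref{thm:upper}.

\begin{lemma}\label{lem:score}
The bounds \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} hold.
\end{lemma}

\begin{proof}
Fix one pilot and omit the indices $j$ and $T$. Put $y=v-v_\star$,
$\hat\theta=\sum_mw_m\theta^{(m)}$ and
$\hat r=\sum_mw_mr(\theta^{(m)})$. From \eqref{eq:score} and
\eqref{eq:decomp},
\[
 B=-y^\top G\hat\theta-v^\top\hat r,\qquad
 \chi(z)=-y^\top\eta(z)-\sum_mw_mv^\top\{\xi(\theta^{(m)},z)-\eta(z)\}.
\]
Lemma~\ref{lem:extra} and \eqref{eq:Ybound} give
\begin{equation}\label{eq:hats}
 \hat\theta=O_\w(n^{-1/2}),\qquad
 \hat r=\sum_mw_mq^{(m)}+O_\w(\rho/\sqrt n),\qquad
 q^{(m)}=O_\w(\delta/\sqrt n).
\end{equation}
The vector $v$ is independent of $(\hat\theta,\hat r)$. Therefore
\[
 \|B\|_2\le L\|y\|_2\|\hat\theta\|_\w+\|v\|_2\|\hat r\|_\w
 \le C(\delta+\rho)/\sqrt n .
\]
By A\ref{A2} and Lemmas~\ref{lem:v} and~\ref{lem:moments},
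$\|\chi(Z)\|_4\le C\|y\|_4+C\sum_m\|v\|_8\|\theta^{(m)}\|_8\le C\delta$.
Since $\delta+\rho\le2\sqrt\rho$, this proves \eqref{eq:s1}.

For \eqref{eq:s2} we may take $\phi$ real with $\|\phi(Z)\|_2=1$. If
$\beta=2$, then $\delta\le\rho$, and the Cauchy--Schwarz inequality
suffices. If $\beta>2$, consider the deterministic map
$\Gamma(x)=\E[\phi(Z)\xi(x,Z)]$. By A\ref{A2}, $|\Gamma(0)|\le C$ and
$|\Gamma(x)-\Gamma(0)|\le C|x|$. Moreover,
$\Gamma(x)=\Gamma(0)+\Gamma_1x+O(|x|^2)$ for a matrix $\Gamma_1$ of
bounded norm. Hence
\[
 \E_Z[\chi(Z)\phi(Z)]=-y^\top\Gamma(0)-v_\star^\top\Gamma_1\hat\theta
 +O\Bigl(\sum_m\bigl\{|y||\theta^{(m)}|+|\theta^{(m)}|^2\bigr\}\Bigr).
\]
The three terms have $L^2$ norms $O(\rho)$, $O(n^{-1/2})$ and
$O(\delta^2)$. This proves \eqref{eq:s2}.

For \eqref{eq:s3}, write $e^{\ii tW}$ as the product of the independent
variables $\Omega_i=e^{\ii t\psi(Z_i)/\sqrt n}$. Let $\Omega'$ collect
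the factors from the run \eqref{eq:v} of this pilot, and $\Omega''$
those from its other runs. Independence gives
\[
 |\E[Be^{\ii tW}]|\le L\,|\E[y\Omega']|\,|\E[\hat\theta\Omega'']|
 +|\E[v\Omega']|\,|\E[\hat r\Omega'']| .
\]
For any random vector $X$ and any variable $\Omega$ with
$|\Omega|\le1$, we have $|\E[X\Omega]|\le2\|X\|_\w$. By
Lemma~\ref{lem:v} and \eqref{eq:hats}, the first product is
$O(\rho/\sqrt n)$, and it remains to bound $\E[q^{(m)}\Omega'']$.

Unrolling \eqref{eq:U} gives $U^{(m)}=\sum_iM_i\eta(Z_i)$, a sum over at
most $n$ observations with deterministic matrices $M_i$. By
\eqref{eq:slow}, $(1-\mu\alpha_k)\alpha_{k-1}\le\alpha_k$, so
$\|M_i\|\le\alpha_T\le C/n$. Also
$\|\Omega_i-1\|_2\le C|t|/\sqrt n$, and hence A\ref{A2} gives
\[
 |\E[\eta(Z_i)\Omega_i]|=|\E[\eta(Z_i)(\Omega_i-1)]|\le C|t|/\sqrt n .
\]
Expand $q^{(m)}$ as a double sum. By independence, each off-diagonal
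term contributes at most $Ct^2/n^3$ to $|\E[q^{(m)}\Omega'']|$. Each
diagonal term is centered and has $L^2$ norm $O(d/n^2)$, so it
contributes at most $C|t|d/n^{5/2}$. Thus
\[
 |\E[q^{(m)}\Omega'']|\le C\Bigl(\frac{t^2}n+\frac{|t|d}{n^{3/2}}\Bigr)
 \le\frac{C(1+t^2)\rho}{\sqrt n}.\qedhere
\]
\end{proof}

\section{Technical bounds}\label{app:tech}
If $p\ge2$ and $\E[\zeta\mid X]=0$, then
\begin{equation}\label{eq:rio}
 \|X+\zeta\|_p^2\le\|X\|_p^2+(p-1)\|\zeta\|_p^2 .
\end{equation}
For real variables this is due to \citet{rio}. The version for random
vectors follows by taking the scalar product with an independent
standard Gaussian vector. By orthogonality, \eqref{eq:rio} also holds
for $\|\cdot\|_\w$, with constant one.

Let $p_0=8(\ell+1)!$. We fix $c_\star$ so small that $c_\star L\le1$,
$4p_0K_{p_0}^2c_\star\le\mu$, and
$(1+2c_\star x)^{2\beta}\le1+\mu x/4$ for $0\le x\le1$. Then the maps
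$x\mapsto x-\alpha_kh(x)$ and $I-\alpha_kG$ are
$(1-\mu\alpha_k)$-Lipschitz. By A\ref{A3},
$\alpha_{k-1}/\alpha_k\le1+c_\star\alpha_{k-1}\le2$, and so
$\alpha_{k-1}/\alpha_k\le1+2c_\star\alpha_k$.

\subsection{Contracting recursions}
Call a positive sequence $(s_k)$ \emph{slow} if
$s_{k-1}/s_k\le(\alpha_{k-1}/\alpha_k)^\beta$. Positive linear
combinations of the powers $\alpha_k^q$, $0\le q\le\beta$, are slow,
even when their coefficients depend on $d$. By the choice of $c_\star$,
a slow sequence satisfies
\begin{equation}\label{eq:slow}
 (1-\mu\alpha_k/2)s_{k-1}^i\le(1-\mu\alpha_k/4)s_k^i,\qquad i=1,2.
\end{equation}

A contracting recursion stays within a constant multiple of any slow
bound on its forcing.

\begin{lemma}\label{lem:kernel}
Let $(s_k)$ be slow.
\begin{enumerate}
\item[(a)] Let $i\in\{1,2\}$. If $x_0\le s_0^i$ and
$x_k\le(1-\mu\alpha_k/2)x_{k-1}+\alpha_ks_k^i$, then
$x_k\le(4/\mu)s_k^i$.
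\item[(b)] Let $y_k=(I-\alpha_kG)y_{k-1}-\alpha_k(b_k+\zeta_k)$, where
$(\zeta_k)$ are martingale differences. Let $\|\cdot\|_*$ be
$\|\cdot\|_\w$ or $\|\cdot\|_p$ with $p\ge2$. If $\|y_0\|_*\le s_0$ and
$\|b_k\|_*+\sqrt{\alpha_k}\|\zeta_k\|_*\le s_k$, then
$\|y_k\|_*\le Cs_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:slow} by induction. For (b), write
$y_k=y_k'+y_k''$, where $y''$ starts at zero and is driven by $\zeta$
alone. The triangle inequality and \eqref{eq:rio} give
\[
 \|y_k'\|_*\le(1-\mu\alpha_k)\|y_{k-1}'\|_*+\alpha_ks_k,\qquad
 \|y_k''\|_*^2\le(1-\mu\alpha_k)\|y_{k-1}''\|_*^2+C\alpha_ks_k^2 .
\]
Apply (a) to both sequences.
\end{proof}

\subsection{Moments of the iterates}
The last lemma controls the nonlinear recursions \eqref{eq:batch} and
\eqref{eq:v}. Its first bound includes $\vartheta_k$, which is a run
with $m=1$.

\begin{lemma}\label{lem:moments}
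For every batch size, $\|\theta_k\|_{p_0}\le C\delta_k$. Moreover,
$\|v_k\|_{p_0}\le C$.
\end{lemma}

\begin{proof}
Write $p=p_0$. By A\ref{A2},
$\|\xi_k(\theta_{k-1})\|_p\le\sqrt d\,K_p(1+\|\theta_{k-1}\|_p)$.
Inequality \eqref{eq:rio} and $d\alpha_k\le c_\star$ therefore give
\begin{align*}
 \|\theta_k\|_p^2
 &\le(1-\mu\alpha_k)\|\theta_{k-1}\|_p^2
 +2pK_p^2d\alpha_k^2(1+\|\theta_{k-1}\|_p^2)\\
 &\le(1-\mu\alpha_k/2)\|\theta_{k-1}\|_p^2+C\alpha_k\delta_k^2 .
\end{align*}
In \eqref{eq:v}, the conditional mean of $v_k$ has norm at most
$(1-\mu\alpha_k)|v_{k-1}|+\alpha_k$. The centered part has $L^p$ norm at
most $\alpha_k\sqrt d\,K_p\|v_{k-1}\|_p$. Hence
\begin{align*}
 \|v_k\|_p^2
 &\le\{(1-\mu\alpha_k)\|v_{k-1}\|_p+\alpha_k\}^2
 +pK_p^2d\alpha_k^2\|v_{k-1}\|_p^2\\
 &\le(1-\mu\alpha_k/2)\|v_{k-1}\|_p^2+\alpha_k/\mu .
\end{align*}
Since $|\theta_0|\le C\delta_0$ and $v_0=0$, both claims follow from
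Lemma~\ref{lem:kernel}(a).
\end{proof}

\end{document}
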